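# The Gaussian Gray-Wyner network with a single common bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy Gray-Wyner network when the common channel carries one of only $m$ symbols for each block of source samples. At high resolution, a common message $W$ lowers the private sum-rate by $I(W;\mathbf X)+I(W;\mathbf Y)$. For memoryless jointly Gaussian sources with correlation $0<\rho<1$, we determine the maximum of this quantity for $m=2$ and every block length. The maximizers are exactly the signs of linear functionals of one of the two sources. Thus the best common bit ignores the other source, although the optimal auxiliary at small positive common rates is a noisy version of $X+Y$. For fixed $\rho$, large $m$ and unrestricted block length, the supremum is $(1+\rho)\log m-\rho\log\log m+O(1)$. It is attained up to $O(1)$ by the position of the largest $\min(X_j,Y_j)$, and by no message computed from $\mathbf X+\mathbf Y$ alone.

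**Index Terms.** Gray-Wyner network, most informative bit, Gaussian noise stability, symmetry breaking.

## I. Introduction

In the network of Gray and Wyner [1], one encoder describes two dependent sources to two receivers, using one shared channel and two private ones. For Gaussian sources and mean-squared error, Sula and Gastpar [2] found the trade-off between the common rate and the private sum-rate. Yu [3] later obtained the whole rate region, and Zhou and Yu [4] obtained its second-order refinement at positive common rates. At small common rates, the optimal auxiliary in [2] is $X+Y$ observed in Gaussian noise. It treats the sources symmetrically, and it takes a continuum of values.

We ask what the common message should be if it may take only a few values, and in particular if it is a single bit. The natural guess is to quantize $X+Y$. We show that this guess is wrong for every correlation $0<\rho<1$.

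* For one bit and any block length, the optimal messages are the signs of linear functionals of a single source. Among balanced bits that are monotone functions of one pair $(X,Y)$, the sign of $X+Y$ is the worst.
* For $m$ symbols and unrestricted block length, we find the optimal high-resolution saving up to a term that is bounded in $m$. Messages computed from the sum of the sources lose at least $\frac{1-\rho}{2}\log\log m-O(1)$.

The closest earlier work concerns a bit that is computed from one source and should be informative about the other. For binary sources this is the problem of Courtade and Kumar [5], recently settled in [6]–[8]. For Gaussian sources, Kindler, O'Donnell and Witmer [9] proved that half-spaces are optimal at each fixed mean. The Gray-Wyner encoder sees both sources, so these results do not apply to it. We first extend the theorem of [9] by reducing any bit of both sources to a monotone subset of the plane. For independent signals, the corresponding role of monotone sets is known from He, Sandomirskiy and Tamuz [10]. We then solve the resulting variational problem over monotone sets.

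In the caching interpretation of the network [11], our first result identifies the best bit to store before learning which of two equally popular Gaussian files will be requested at high resolution.

## II. The Gray-Wyner Network with a Fixed Common Alphabet

Let $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$. The pairs $(X_i,Y_i)$ are independent copies of a jointly Gaussian pair $(X,Y)$ with zero means, unit variances and correlation $\rho\in(0,1)$. Negative correlations reduce to this case by changing the sign of $Y$.

For each block $(\mathbf X,\mathbf Y)$, the encoder sends a symbol $W\in\{1,\dots,m\}$ to both receivers, possibly using randomization. The private channels may code over many blocks. For mean-squared error $\Delta$ per sample, their optimal rates per block are the conditional rate-distortion functions of $\mathbf X$ and of $\mathbf Y$ given $W$. By the Shannon lower bound,

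$$R_{u,x}+R_{u,y}\ \ge\ n\log\frac1\Delta-I(W;\mathbf X)-I(W;\mathbf Y).\tag{1}$$

For each fixed $W$, the gap in (1) vanishes as $\Delta\to0$, by [12] applied to each conditional law. Hence $I(W;\mathbf X)+I(W;\mathbf Y)$ bounds the private rate saved by $W$ at every $\Delta\le1$, and it equals that saving in the high-resolution limit.

### A. Notation

Logarithms are natural, $h_b$ is the binary entropy function, and $z_+=\max(z,0)$. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $Q=1-\Phi$. We write $\mathbb E[f;A]$ for $\mathbb E[f\mathbf 1_A]$. A set $A\subseteq\mathbb R^2$ is a *down-set* if $\mathbf 1_A$ is nonincreasing in both coordinates, and an *up-set* if $\mathbf 1_A$ is nondecreasing in both. For $[0,1]$-valued random variables, $f\preceq g$ means that $\mathbb E\Psi(f)\le\mathbb E\Psi(g)$ for every continuous convex $\Psi$. Constants in $O(\cdot)$ depend only on $\rho$.

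## III. The Optimal Common Message for Gaussian Sources

**Definition 1** (Saving of an $m$-ary common message)**.** Let

$$\mathrm S_m=\sup\ \big[I(W;\mathbf X)+I(W;\mathbf Y)\big],\tag{2}$$

where the supremum is over all $n\ge1$ and all $W$ that are jointly distributed with $(\mathbf X,\mathbf Y)$ and take at most $m$ values.

Without a constraint on the alphabet, [2, Theorem 1] gives the least common rate at private sum-rate $\alpha$ as $\frac12\log\frac{1+\rho}{2\Delta e^\alpha+\rho-1}$, for $1-\rho\le\Delta e^\alpha\le1$. The slope at zero common rate is $-1/(1+\rho)$. It corresponds to the hypercontractive inequality (see also [13])

$$I(W;\mathbf X)+I(W;\mathbf Y)\le(1+\rho)\,I(W;\mathbf X,\mathbf Y).\tag{3}$$

This yields $\mathrm S_m\le(1+\rho)\log m$, which is the best earlier bound known to us. Define

$$\gamma=H(\operatorname{sgn}X\mid Y)=\mathbb E\,h_b\Big(\Phi\Big(\frac{\rho Z}{\sqrt{1-\rho^2}}\Big)\Big).\tag{4}$$

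**Theorem 1.** *Let $0<\rho<1$ and $n\ge1$. Every binary $W$ jointly distributed with $(\mathbf X,\mathbf Y)$ satisfies*

$$I(W;\mathbf X)+I(W;\mathbf Y)\ \le\ \log2+I(\operatorname{sgn}X;Y)=2\log2-\gamma.\tag{5}$$

*Equality holds if and only if, up to relabeling and null sets, $W=\operatorname{sgn}\langle\mathbf e,\mathbf X\rangle$ or $W=\operatorname{sgn}\langle\mathbf e,\mathbf Y\rangle$ for some unit vector $\mathbf e$.*

**Theorem 2.** *Fix $0<\rho<1$. As $m\to\infty$,*

$$\mathrm S_m=(1+\rho)\log m-\rho\log\log m+O(1).\tag{6}$$

*The right side is achieved with $n=m$ and $W=\arg\max_j\min(X_j,Y_j)$. For any $n$, if $W$ takes at most $m$ values and $W-(\mathbf X+\mathbf Y)-(\mathbf X,\mathbf Y)$ is a Markov chain, then*

$$I(W;\mathbf X)+I(W;\mathbf Y)\le(1+\rho)\log m-\frac{1+\rho}2\log\log m+O(1).\tag{7}$$

Sections IV and V contain the proofs.

*Remark 1.* For $\rho=1/2$, the optimal saving is about $1.125$ bits, whereas (3) allows $1.5$ bits. The bit $\operatorname{sgn}(X+Y)$ saves about $0.97$ bits, less than it costs to send. Formula (10) below shows, for every $\rho\in(0,1)$, that this bit has the smallest saving among the indicators of down-sets of probability $1/2$.

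*Remark 2.* Theorem 1 also gives the trade-off between the two receivers. With time sharing, a pair of nonnegative high-resolution savings $(I_x,I_y)$ is achievable with one bit per block if and only if $I_x\le\log2$, $I_y\le\log2$ and $I_x+I_y\le2\log2-\gamma$. The two dominant corners of this pentagon belong to $\operatorname{sgn}X_1$ and $\operatorname{sgn}Y_1$.

*Remark 3.* The bound (5) holds, and is attained, for any jointly Gaussian vectors whose largest canonical correlation is $\rho\in(0,1)$. After whitening and padding, their cross-covariance is $\rho T$, with $T$ diagonal and $0\le T_{ii}\le1$. The matrix $T$ is the upper left block of the orthogonal matrix
$$\begin{pmatrix}T&\sqrt{I-T^2}\\ \sqrt{I-T^2}&-T\end{pmatrix}.$$
Hence the two vectors are linear functions of $\mathbf X$ and of $\mathbf Y$, respectively, for a pair as in Section II of twice the dimension. Data processing gives (5), and the sign of a leading canonical variable attains it.

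## IV. Proof of Theorem 1

### A. Preliminary Results

We rely on the following published facts.

* **(F1)** *Borell's inequality* [14]. If $\mathbb P(\mathbf X\in B)=\Phi(x)$ and $\mathbb P(\mathbf Y\in B')=\Phi(y)$, then $\mathbb P(\mathbf X\in B,\mathbf Y\in B')\le\mathbb P(X<x,Y<y)$. For finite $x,y$, equality forces $B$ and $B'$ to be parallel half-spaces up to null sets [15].
* **(F2)** *Bobkov's inequality* [16], applied to $\Phi\circ\psi$. For Lipschitz $\psi:\mathbb R\to\mathbb R$,
$$\varphi\big(\Phi^{-1}(\mathbb E\,\Phi(\psi(Z)))\big)\le\mathbb E\big[\varphi(\psi(Z))\sqrt{1+\psi'(Z)^2}\big].$$
* **(F3)** *The FKG inequality* [17]. Under a log-supermodular density on a product of intervals, coordinatewise nondecreasing square-integrable functions have nonnegative covariance. This covers the law of $(X,Y)$ conditioned on a product of intervals.
* **(F4)** *Sampford's inequalities* [18]. The function $\lambda=\varphi/Q$ is convex, and $0<\lambda'<1$.
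* **(F5)** *Majorization* [19, Section 3.A]. Let $f,g$ be $[0,1]$-valued with equal means, on nonatomic probability spaces. Then $f\preceq g$ if and only if $\sup_{\mathbb P(B)=p}\mathbb E[f;B]\le\sup_{\mathbb P(B)=p}\mathbb E[g;B]$ for all $p$.

We equip the plane with the law of $(X,Y)$. The next theorem removes both the dimension and the randomization.

**Theorem 3.** *For every event $E$ on a probability space carrying $(\mathbf X,\mathbf Y)$, there is a down-set $A\subseteq\mathbb R^2$ with $\mathbb P(A)=\mathbb P(E)$ such that*

$$\mathbb P(E|\mathbf X)\preceq\mathbb P(A|X)\qquad\text{and}\qquad\mathbb P(E|\mathbf Y)\preceq\mathbb P(A|Y).$$

*Proof.* See Appendix A. ∎

If $E$ is determined by $\mathbf X$, then $\mathbb P(A|X)$ must be $\{0,1\}$-valued. In that case $A$ is a vertical half-plane, and one recovers the Gaussian theorem of [9].

Write $\rho=\cos2\beta$ with $0<\beta<\pi/4$, and put
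$$s=\sin2\beta=\sqrt{1-\rho^2},\qquad k=\tan\beta=\frac{1-\rho}s=\frac s{1+\rho}.$$
We use two further coordinate systems on the plane:

$$\begin{aligned}x&=a\cos\beta+b\sin\beta,& u&=(y-\rho x)/s=a\sin\beta-b\cos\beta,\\ y&=a\cos\beta-b\sin\beta,& v&=(x-\rho y)/s=a\sin\beta+b\cos\beta.\end{aligned}\tag{8}$$

Viewed as random variables, each of $(a,b)$, $(x,u)$ and $(y,v)$ is a pair of independent standard normals. Moreover,

$$u+\rho v=sy,\qquad v+\rho u=sx,\qquad u+v=2a\sin\beta.\tag{9}$$

Define $L=\log(\Phi/Q)$, $\eta=h_b\circ\Phi$ and $r=\eta/\varphi$. Then $L$ is odd and increasing, $\eta$ and $r$ are even, and $\eta(z)=-\int_{-\infty}^zL\varphi$.

**Lemma 4.**

(a) *$L'(0)=4\varphi(0)$, $0\le L''\le1$ on $[0,\infty)$, and $L'(\rho z)\ge\rho L'(z)$ for all $z$. In particular, $\varphi\ge4\varphi(0)\Phi Q$.*

(b) *The function $r$ is nondecreasing on $[0,\infty)$. It satisfies $|r'|\le\frac12$, $r(0)=\sqrt{2\pi}\log2$ and $\mathbb E\,r(Z)\le\pi/\sqrt3$.*

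*Proof.* See Appendix B. ∎

For a down-set $A$, let $\Gamma(A)=H(\mathbf 1_A|X)+H(\mathbf 1_A|Y)$. Up to an endpoint, the section of $A$ at $x$ has the form $\{u<z(x)\}$, with $z(x)\in[-\infty,\infty]$. Therefore $H(\mathbf 1_A|X)=\mathbb E\,\eta(z(X))=-\mathbb E[L(u);A]$. Adding the analogous identity for $Y$ shows that $\Gamma$ is linear in $\mathbf 1_A$ on down-sets:

$$\Gamma(A)=-\mathbb E[w;A],\qquad w=L(u)+L(v).\tag{10}$$

The weight $w$ is odd in $a$ and has the sign of $a$. Hence $\{x+y<0\}$ maximizes $\Gamma$ among down-sets, as claimed in Remark 1.

The same calculation with $\varphi$ in place of $\eta$ gives $\mathbb E\,\varphi(z(X))=-\mathbb E[u;A]$. Since $\eta\ge r(0)\varphi$,

$$\Gamma(A)\ge-r(0)\,\mathbb E[u+v;A].\tag{11}$$

On the line $y=c$ we have $\varphi(x)\varphi(u)=\varphi(c)\varphi(v)$, $u=sc-\rho v$ and $dx=s\,dv$. The condition $x<c$ becomes $v<kc$. Consequently,

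$$\begin{aligned}\Gamma(\{y<c\})&=s\varphi(c)\int_{-\infty}^{\infty}r(sc-\rho v)\varphi(v)\,dv,\\ \Gamma(\{x<c,\,y<c\})&=2s\varphi(c)\int_{-\infty}^{kc}r(sc-\rho v)\varphi(v)\,dv.\end{aligned}\tag{12}$$

In particular $\gamma=s\varphi(0)\,\mathbb E\,r(\rho Z)$, and Lemma 4(b) gives

$$s\log2\le\gamma\le s\sqrt{\pi/6}.\tag{13}$$

For $c>0$, consider the wedge $K=\{x>c,\ y<c\}$ and the corrected weight $\tilde w=w+\frac12y_+^2$. Put

$$q=\mathbb P(K),\quad d=\Phi(c)-\tfrac12,\quad M=\Gamma(\{y<c\}),$$
$$\kappa=\mathbb E[w|K],\quad\tilde\kappa=\mathbb E[\tilde w|K],\quad\xi=(\tilde\kappa-\kappa)q.$$

**Lemma 5.** *For every $c>0$:*

(a) *$\tilde w$ is nondecreasing in $x$ and in $y$ on $K$;*

(b) *$M-\xi\ge\gamma-1.11\,scd$;*

(c) *$\tilde\kappa\ge4\varphi(0)\,sc$;*

(d) *$\tilde\kappa\le3.8\,c$, provided that $c\le\frac12$.*

*Proof.* See Appendix C. ∎

### B. Upper Bound

We may assume that $\mu=\mathbb P(W=1)$ lies in $(0,1)$. Put $\delta=\mu-\frac12$, and let $A$ be the down-set that Theorem 3 assigns to the event $\{W=1\}$. Then

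$$\begin{aligned}I(W;\mathbf X)+I(W;\mathbf Y)&=2h_b(\mu)-H(W|\mathbf X)-H(W|\mathbf Y)\\&\le2h_b(\mu)-\Gamma(A)\\&\le2\log2-4\delta^2-\Gamma(A),\end{aligned}\tag{14}$$

where the first inequality uses the concavity of $h_b$, and the second is Pinsker's inequality. It remains to prove

$$\Gamma(A)+4\delta^2\ge\gamma.\tag{15}$$

We also show that equality in (15) requires $A=\{x<0\}$ or $A=\{y<0\}$, up to null sets.

A down-set that contains the point with coordinates $(a,b)$ also contains every $(a',b')$ with $a'\le a-k|b'-b|$. Hence, up to its boundary, $A=\{a<\psi(b)\}$ for a $k$-Lipschitz function $\psi:\mathbb R\to\mathbb R$. The boundary meets the diagonal at $x=y=c$, where $c=\psi(0)\cos\beta$. Replacing $A$ by the down-set $-A^{\mathsf c}$ preserves $\Gamma$ and changes the signs of $c$ and $\delta$. We may therefore assume $c\ge0$.

*Case 1: $|\delta|\ge1/6$.* We have

$$\begin{aligned}\Gamma(A)&\ge2r(0)\sin\beta\ \mathbb E\,\varphi(\psi(Z))\\&\ge2r(0)\sin\beta\cos\beta\ \varphi(\Phi^{-1}(\mu))\\&\ge s(1-4\delta^2)\log2,\end{aligned}$$

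where the first step combines (9) and (11), the second is (F2) with $|\psi'|\le\tan\beta$, and the third is Lemma 4(a). Using (13) and $s\le1$,

$$\Gamma(A)+4\delta^2-\gamma\ \ge\ 4\delta^2(1-\log2)-\big(\sqrt{\pi/6}-\log2\big)\ >\ 0.034-0.031>0.$$

*Case 2: $c=0$.* Now $|\psi(b)|\le k|b|$. Because $w$ is odd in $a$ and positive for $a>0$,

$$\Gamma(A)=\int\varphi(b)\int_{|\psi(b)|}^\infty w\,\varphi(a)\,da\,db\ \ge\ \int\varphi(b)\int_{k|b|}^\infty w\,\varphi(a)\,da\,db=\gamma.$$

The last equality holds because $\psi(b)=kb$ describes $\{y<0\}$. Equality in (15) requires $\delta=0$ and $|\psi(b)|=k|b|$ for all $b$. The choices $\psi(b)=\pm k|b|$ have $\delta\ne0$, so only the two half-planes remain.

*Case 3: $c>0$ and $|\delta|<1/6$.* Let $K'$ be the mirror image of $K$ in the diagonal. Up to a null set, $A$ is the disjoint union of the quadrant $A_c=\{x<c,\ y<c\}$, the set $A\cap K$ and the set $A\cap K'$. Since $\{y<c\}=A_c\cup K$ up to a null set, we have $\mathbb P(A_c)=\Phi(c)-q$ and $\Gamma(A_c)=M+\kappa q$.

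The indicator of $A$ is nonincreasing, so Lemma 5(a) and (F3) give
$$\mathbb E[w;A\cap K]\le\mathbb E[\tilde w;A\cap K]\le\tilde\kappa\,\mathbb P(A\cap K).$$
By symmetry, $\mathbb E[w;A\cap K']\le\tilde\kappa\,\mathbb P(A\cap K')$. The two probabilities add up to $q+\delta-d$. Thus (10) yields

$$\Gamma(A)\ \ge\ M+\kappa q-\tilde\kappa(q+\delta-d)\ =\ M-\xi-\tilde\kappa(\delta-d).\tag{16}$$

Suppose first that $\delta\le d$. By (F3), $\Phi(c)^2\le\mathbb P(A_c)\le\mu<\frac23<\Phi(1)^2$, so $c<1$. Concavity of $\Phi$ on $[0,1]$ then gives $d\ge0.34\,c$. From (16) and Lemma 5(b),(c),

$$\begin{aligned}\Gamma(A)+4\delta^2-\gamma&\ge-1.11\,scd+4\varphi(0)sc\,(d-\delta)+4\delta^2\\&\ge sc\big[(4\varphi(0)-1.11)\,d-\varphi(0)^2sc\big]\\&\ge sc^2\,[\,0.48\cdot0.34-0.16\,]>0,\end{aligned}$$

where the second step minimizes over $\delta\in\mathbb R$.

Suppose next that $\delta=d+t$ with $t>0$. Then $\Phi(c)<\frac23<\Phi(\frac12)$, so $c<\frac12$ and $d\ge0.38\,c$. Lemma 5(b),(d) gives $M-\xi\ge\gamma-3d^2$ and $\tilde\kappa\le10d$. From (16),

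$$\Gamma(A)+4\delta^2-\gamma\ge-3d^2-10dt+4(d+t)^2=(d-t)^2+3t^2>0.$$

This proves (15) with its equality condition, and hence (5).

### C. Lower Bound and Uniqueness

For $W=\operatorname{sgn}\langle\mathbf e,\mathbf X\rangle$ we have $H(W)=\log2$, $H(W|\mathbf X)=0$ and $H(W|\mathbf Y)=\gamma$. So (5) is attained, and likewise with the sources exchanged.

Conversely, let $W$ attain (5). Then (14) and (15) hold with equality, and by symmetry we may take $A=\{x<0\}$. Theorem 3 compares the two conditional entropies separately, so both comparisons are equalities. The first reads $H(W|\mathbf X)=0$. Hence $\{W=1\}=\{\mathbf X\in B\}$ almost surely, for a set $B$ of probability $\frac12$.

For the second, put $g=\mathbb P(W=1|\mathbf Y)$ and $g_A=\mathbb P(X<0|Y)$. Then

$$0=\mathbb E\,h_b(g)-\mathbb E\,h_b(g_A)=\int_0^1\frac{\mathbb E(g_A-\tau)_+-\mathbb E(g-\tau)_+}{\tau(1-\tau)}\,d\tau.$$

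The integrand is continuous and nonnegative, so it vanishes, and $g$ and $g_A$ have the same law. The event $\{g>\frac12\}$ therefore has probability $\frac12$, and

$$\mathbb P(\mathbf X\in B,\ g>\tfrac12)=\mathbb E[g_A;\,g_A>\tfrac12]=\mathbb P(X<0,Y<0).$$

By the equality case of (F1), $B$ is a half-space. Its boundary passes through the origin because its probability is $\frac12$. ∎

## V. Proof of Theorem 2

### A. Preliminary Results

Let $\Lambda=-\log Q$ and $\omega(x,y)=-\log\mathbb P(X>x,Y>y)$. The usual Gaussian tail estimate reads

$$\Lambda(z)=\tfrac12z_+^2+\log(1+z_+)+O(1),\qquad z\in\mathbb R.\tag{17}$$

**Lemma 6.** *Uniformly on the region $u,v\ge0$,*

$$\omega=\tfrac12(a^2+b^2)+\log(1+u)+\log(1+v)+O(1).\tag{18}$$

*Uniformly on the whole plane,*

$$\Lambda(u)+\Lambda(v)\ge(1-\rho)\,\omega+\rho\log(1+\omega)-O(1).\tag{19}$$

*Proof.* See Appendix D. ∎

We also use a form of Jensen's inequality. If $\chi''\le\chi'$ on $[0,\infty)$, then $p\mapsto p\,\chi(\log\frac1p)$ is concave, since its second derivative is $(\chi''-\chi')/p$. If $\chi$ is also increasing, then any probability vector with at most $m$ positive entries satisfies

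$$\sum_jp_j\,\chi\big(\log\tfrac1{p_j}\big)\le\chi(\log m).\tag{20}$$

### B. Upper Bounds

Fix a value $j$ of $W$ with probability $p=e^{-\ell}>0$. Let $D_x=D(P_{\mathbf X|W=j}\|P_{\mathbf X})$, and define $D_y$ likewise. With $f=\mathbb P(W=j|\mathbf X)$ we have $D_x=\ell+\mathbb E[f\log f]/p$.

Apply Theorem 3 to $\{W=j\}$ and reflect the resulting set through the origin. This gives an up-set $A$ of probability $p$, and

$$\begin{aligned}D_x+D_y&\le2\ell+2-\mathbb E[\Lambda(u)+\Lambda(v)\mid A]\\&\le(1+\rho)\ell-\rho\log(1+\ell)+O(1).\end{aligned}$$

The first step uses the convexity of $z\log z$, and then the identity $Q(z)\log Q(z)=\int_z^\infty(1-\Lambda)\varphi$ on the sections of $A$. For the second step, note that $A$ contains the quadrant above each of its points. Thus $\omega\ge\ell$ on $A$, and (19) applies.

Now average over $j$ and use (20) with $\chi(\ell)=(1+\rho)\ell-\rho\log(1+\ell)$, for which $\chi''\le\rho<1\le\chi'$. This proves the upper bound in (6).

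To prove (7), let $\mathbf Z=(\mathbf X+\mathbf Y)/(2\cos\beta)$. The pair $(\mathbf Z,\mathbf X)$ is as in Section II, with correlation $\cos\beta$. Write $p=Q(t)$, and let $\mathbb P(\mathbf X\in B)=Q(x)$. By the Markov chain,

$$\mathbb P(W=j,\mathbf X\in B)=\mathbb E\big[\mathbb P(W=j|\mathbf Z)\,\mathbb P(\mathbf X\in B|\mathbf Z)\big]\le\mathbb P(Z_1>t,X_1>x).$$

The inequality holds because, among $[0,1]$-valued functions of $\mathbf Z$ with mean $p$, an indicator maximizes the expectation, and (F1) applies to indicators. By (F5), $f\preceq\mathbb P(Z_1>t|X_1)$. Therefore

$$\begin{aligned}D_x&\le D(P_{X_1|Z_1>t}\|P_{X_1})\le\tfrac12\cos^2\!\beta\ \mathbb E[Z^2|Z>t]+O(1)\\&\le\tfrac{1+\rho}2\big(\ell-\tfrac12\log(1+\ell)\big)+O(1).\end{aligned}$$

The second inequality is the convexity of divergence. The third uses $\mathbb E[Z^2|Z>t]=1+t\lambda(t)\le t_+^2+2$ and (17). The same bound holds for $D_y$. Applying (20) with $\chi(\ell)=\ell-\frac12\log(1+\ell)$ gives (7).

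### C. Lower Bound

Let $n=m$, $W=\arg\max_j\min(X_j,Y_j)$ and $T=\min(X_W,Y_W)$. Abbreviate $\omega(\tau,\tau)$ to $\omega(\tau)$, and define $t$ by $\omega(t)=\log m$. By (18),

$$\omega(\tau)=\frac{\tau^2}{1+\rho}+2\log\tau+O(1),\qquad\tau\ge1.\tag{21}$$

We first show that

$$\mathbb E|X_W-t|=O(1/t).\tag{22}$$

The density of $\min(X,Y)$ is $2\varphi(\tau)Q(k\tau)$, so $\omega'(\tau)=2\varphi(\tau)Q(k\tau)e^{\omega(\tau)}$. Since $1+k^2=2/(1+\rho)$, it follows from (17) and (21) that, for large $m$, $\omega'(\tau)\ge c_1t$ on $\tau\ge t/2$. Here $c_1>0$ depends only on $\rho$. Consequently,

$$\begin{aligned}\mathbb P(T>t+z)&\le me^{-\omega(t+z)}\le e^{-c_1tz},&&z\ge0,\\ \mathbb P(T<t-z)&\le\exp\big(-me^{-\omega(t-z)}\big)\le\exp(-e^{c_1tz}),&&0\le z\le t/2.\end{aligned}$$

Thus $\mathbb E[|T-t|;\,T\ge t/2]=O(1/t)$.

Given $T=\tau>0$, the difference $X_W-T$ is either zero or distributed as $s(Z-k\tau)$ conditioned on $Z>k\tau$. Its conditional mean is therefore at most $s/(k\tau)$, which is $O(1/t)$ for $\tau\ge t/2$.

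Finally, $\mathbb E(X_W-t)^2\le m(1+t^2)$ and $m=e^{O(t^2)}$. By the Cauchy-Schwarz inequality, the event $\{T<t/2\}$ contributes at most $\sqrt{m(1+t^2)}\exp(-\frac12e^{c_1t^2/2})=o(1/t)$. This proves (22).

We can now bound

$$\begin{aligned}I(W;\mathbf X)&\ge D(P_{X_W}\|P_Z)=\tfrac12\mathbb E X_W^2+\tfrac12\log2\pi-h(X_W)\\&\ge\tfrac12t^2+\log t-O(1),\end{aligned}$$

where the first step is data processing together with the symmetry among the coordinates. The second step uses (22) and the maximum-entropy bound $h(X_W)\le\log(2e\,\mathbb E|X_W-t|)$. The same estimate holds for $I(W;\mathbf Y)$. By (21),
$$t^2+2\log t=(1+\rho)\log m-\rho\log\log m+O(1),$$
which completes the proof. ∎

## VI. Conclusion and Discussion

For Gaussian sources with correlation $0<\rho<1$, the common bit that saves the most private rate at high resolution is a sign bit of one source. For large alphabets, the saving approaches $1+\rho$ private bits per common bit, in agreement with [2]. The optimal second-order term is reached by testing whether both sources are large, and it cannot be reached from their sum alone.

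We have not determined $\mathrm S_m$ exactly for any $m\ge3$. We have also not proved the stronger inequality in which the term $\log2$ in $\log2+I(\operatorname{sgn}X;Y)$ is replaced by $H(W)$. That inequality would cover an entropy-coded common bit.

## Appendix A: Proof of Theorem 3

The construction is the $c$-transform of optimal transport, with the joint distribution function as the cost. Let $\mu=\mathbb P(E)$. For $x,y\in[-\infty,\infty]$, put $C(x,y)=\mathbb P(X<x,Y<y)$ and

$$F(x)=\sup_{\mathbb P(\mathbf X\in B)=\Phi(x)}\mathbb P(E,\mathbf X\in B),\qquad G(y)=\sup_{\mathbb P(\mathbf Y\in B')=\Phi(y)}\mathbb P(E,\mathbf Y\in B').$$

The function $G$ is continuous, with $0\le G\le\min(\mu,\Phi)$ and $G(\infty)=\mu$. By inclusion-exclusion,
$$\mathbb P(E,\mathbf X\in B)+\mathbb P(E,\mathbf Y\in B')\le\mu+\mathbb P(\mathbf X\in B,\mathbf Y\in B').$$
Hence (F1) gives $F(x)+G(y)\le\mu+C(x,y)$, that is,

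$$F(x)\le\tilde F(x):=\min_{y\in[-\infty,\infty]}\big[\mu+C(x,y)-G(y)\big].\tag{23}$$

The properties of $G$ give $\tilde F(-\infty)=0$ and $\tilde F(\infty)=\mu$. Also, $|\tilde F(x)-\tilde F(x')|\le|\Phi(x)-\Phi(x')|$.

Let $\theta(x)$ be the smallest minimizer in (23). We claim that $\theta$ is nonincreasing. Otherwise there are $x<x'$ with $y=\theta(x)<y'=\theta(x')$, and then
$$C(x,y)-G(y)\le C(x,y')-G(y'),\qquad C(x',y')-G(y')<C(x',y)-G(y).$$
Adding these inequalities assigns negative probability to $[x,x')\times[y,y')$, a contradiction. So $A=\{(x,y):y<\theta(x)\}$ is a down-set.

The differentiable function $x'\mapsto\mu+C(x',\theta(x))-G(\theta(x))$ lies above $\tilde F$ and touches it at $x$. Therefore, wherever $\tilde F$ is differentiable,
$$\tilde F'(x)=\varphi(x)\,\mathbb P(Y<\theta(x)\mid X=x).$$
As $\tilde F$ is Lipschitz, integration gives $\tilde F(x)=\mathbb P(A,X<x)$. In particular, $\mathbb P(A)=\mu$. The first comparison in the theorem now follows from (23) and (F5).

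For the second comparison, fix $y$ and let $x=\sup\{x':\theta(x')>y\}$, with $\sup\emptyset=-\infty$. Then $A$ contains $\{X<x,Y<y\}$ and is disjoint from $\{X>x,Y>y\}$. Inclusion-exclusion gives
$$\mathbb P(A,Y<y)=\mu+C(x,y)-\tilde F(x)\ge G(y),$$
where the inequality is the definition of $\tilde F$. Applying (F5) again finishes the proof. ∎

## Appendix B: Proof of Lemma 4

(a) We have $L'(z)=\varphi(z)/(\Phi(z)Q(z))=\lambda(z)+\lambda(-z)$, so $L'(0)=4\varphi(0)$. By (F4), $L''(z)=\lambda'(z)-\lambda'(-z)\in[0,1]$ for $z\ge0$. Since $L'$ is even, this gives $L'\ge L'(0)$, which is $\varphi\ge4\varphi(0)\Phi Q$.

For $z>0$ we have $zL''(z)\le z<\lambda(z)<L'(z)$. So $L'(z)/z$ is decreasing on $(0,\infty)$, which implies $L'(\rho z)\ge\rho L'(z)$.

(b) The value of $r(0)$ is immediate. For $z\ge0$,
$$r(z)=\frac{\int_z^\infty(L(t)/t)\,t\varphi(t)\,dt}{\int_z^\infty t\varphi(t)\,dt}.$$
This is an average over $(z,\infty)$ of $L(t)/t$, which is nondecreasing by (a). Hence $r$ is nondecreasing on $[0,\infty)$.

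Next, let $\Lambda=-\log Q$, so that $\Lambda'=\lambda$, and let $J=\Lambda/\lambda$. Then $r(z)=J(z)+J(-z)$ and $J'=1-\Lambda\lambda'/\lambda^2$. By (F4), $\lambda'$ is nondecreasing and $\lambda'(z)/\lambda(z)=\lambda(z)-z$ is decreasing. Thus

$$\lambda(z)^2=2\int_{-\infty}^z\lambda\lambda'\le2\lambda'(z)\Lambda(z),\qquad\lambda(z)=\int_{-\infty}^z\frac{\lambda'}{\lambda}\,\lambda\ge\frac{\lambda'(z)}{\lambda(z)}\Lambda(z).$$

These two inequalities say that $0\le J'\le\frac12$, and so $|r'|\le\frac12$.

Finally, integration by parts gives $\mathbb E\,r(Z)=\int\eta=\mathbb E[ZL(Z)]$. The variable $L(Z)$ is standard logistic, with variance $\pi^2/3$. The Cauchy-Schwarz inequality gives the last claim. ∎

## Appendix C: Proof of Lemma 5

(a) On $K$ we have $x>y$, so $v>u$. Also $v+\rho u=sx>0$. Together these give $v>\rho|u|$. By Lemma 4(a),
$$s\,\partial_xw=L'(v)-\rho L'(u)\ge L'(\rho u)-\rho L'(u)\ge0.$$
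By (9), $0<\rho v=sy-u\le|u|+sy_+$. Lemma 4(a) then gives $\rho L'(v)\le L'(\rho v)\le L'(u)+sy_+$. Hence
$$s\,\partial_yw=L'(u)-\rho L'(v)\ge-sy_+,$$
which is $\partial_y\tilde w\ge0$.

(b) The variable $|sc-\rho Z|$ stochastically dominates $|\rho Z|$. So (12) and Lemma 4(b) give $M\ge\gamma e^{-c^2/2}$. By Chebyshev's integral inequality,
$$1-e^{-c^2/2}=\int_0^cye^{-y^2/2}dy\le\frac c2\int_0^ce^{-y^2/2}dy=\frac{cd}{2\varphi(0)}.$$
With (13), this yields $M\ge\gamma-\frac{\pi}{2\sqrt3}\,scd$.

For $0\le y\le c$ we have $y^2\varphi(y)\le cd$ and $c-\rho y\ge c-y$. Since $\int_0^\infty Q=\varphi(0)$,
$$\xi=\frac12\int_0^cy^2\varphi(y)\,Q\Big(\frac{c-\rho y}s\Big)dy\le\frac{\varphi(0)}2\,scd.$$
The claim follows from $\frac\pi{2\sqrt3}+\frac{\varphi(0)}2<0.907+0.2<1.11$.

(c) Put $\varepsilon=2\Phi(kc)-1$. Differentiating $q=\mathbb P(X>c,Y<c)$ in $c$ gives $-\varphi(c)\varepsilon$, and $q\to0$ as $c\to\infty$. Hence

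$$\varphi(c)\varepsilon=\frac c\pi\int_0^ke^{-c^2(1+z^2)/2}\,dz,\qquad q=\frac1\pi\int_0^k\frac{e^{-c^2(1+z^2)/2}}{1+z^2}\,dz.$$

It follows that

$$c\le\frac{\varphi(c)\varepsilon}q\le\frac{ck}\beta.\tag{24}$$

The right inequality is Chebyshev's integral inequality for two decreasing functions, together with $\int_0^kdz/(1+z^2)=\beta$.

Subtracting the two formulas in (12) gives

$$\kappa q=s\varphi(c)\int\operatorname{sgn}(kc-v)\,r(sc-\rho v)\,\varphi(v)\,dv.\tag{25}$$

The same computation with $\varphi$ in place of $\eta$ replaces $w$ by $u+v$ and $r$ by $1$. It gives $\mathbb E[u+v;K]=s\varphi(c)\varepsilon$.

The function $N(z)=L(z)-4\varphi(0)z$ is odd and nondecreasing. So $N(u)+N(v)$ is nonnegative on $\{x+y>0\}$, and it changes sign under the measure-preserving reflection $(x,y)\mapsto(-y,-x)$. This reflection maps $K\cap\{x+y<0\}$ into $K$. Therefore $\mathbb E[N(u)+N(v);K]\ge0$, and (24) gives
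$$\tilde\kappa\ge\kappa\ge4\varphi(0)\,\frac{s\varphi(c)\varepsilon}q\ge4\varphi(0)\,sc.$$

(d) We split the integral in (25) and use $|r'|\le\frac12$. On $|v|<kc$ we have $sc-\rho v>0$, so this range contributes at most $\varepsilon\,(r(0)+sc/2)$. The remaining range contributes
$$\int_{kc}^\infty\big[r(\rho v+sc)-r(\rho v-sc)\big]\varphi(v)\,dv\le sc\,Q(kc)=(1-\varepsilon)\,sc/2.$$
Thus $\kappa q\le s\varphi(c)\big(\varepsilon r(0)+sc/2\big)$.

For $c\le\frac12$, concavity of $\Phi$ gives $\varepsilon\ge0.76\,kc$. By (24),
$$\kappa\le c\Big(r(0)\frac{sk}\beta+\frac{s^2}{1.52\,\beta}\Big)\le c\Big(\frac4\pi\,r(0)+\frac2{1.52}\Big)<3.54\,c.$$
Here we used $s^2\le s\le2\beta$, and the fact that $sk/\beta=2\sin^2\!\beta/\beta$ increases on $(0,\pi/4]$. Finally, $y_+\le c$ on $K$, so $\tilde\kappa\le\kappa+c^2/2\le\kappa+c/4<3.8\,c$. ∎

## Appendix D: Proof of Lemma 6

The density of $(X,Y)$ at $(x,y)$ is $\varphi(a)\varphi(b)/s$. Expanding its exponent around $(x,y)$ gives

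$$e^{-\omega}=\frac{\varphi(a)\varphi(b)}s\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{vz_1+uz_2}s-\frac{z_1^2-2\rho z_1z_2+z_2^2}{2s^2}\Big)dz_1\,dz_2.$$

On the domain of integration, $z_1^2-2\rho z_1z_2+z_2^2$ lies between $(1-\rho)(z_1^2+z_2^2)$ and $z_1^2+z_2^2$. For $u,v\ge0$, the double integral therefore lies between two positive constant multiples of $1/((1+u)(1+v))$. This is (18).

For (19), we may assume $u\le v$ by symmetry.

First let $u\ge0$, and put $\Theta=\log(1+u)+\log(1+v)$. Since $u^2+v^2=(1-\rho)a^2+(1+\rho)b^2$, the estimates (17) and (18) give
$$\Lambda(u)+\Lambda(v)-(1-\rho)\omega=\rho\,(b^2+\Theta)+O(1).$$
From $v-u\le2|b|$ we get $1+v\le(1+u)(1+2|b|)$, and so
$$b^2+\Theta\ge2\log(1+v)+b^2-2|b|\ge2\log(1+v)-1.$$
By (18), $1+\omega=O((1+v)^2)$. This proves (19) in the present case.

Now let $u<0$. Then $\mathbb P(Y>y|X=x')\ge\frac12$ for all $x'\ge x$, so $\omega\le\Lambda(x)+\log2$. By (9), $v=sx-\rho u\ge sx$. Using (17),
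$$\Lambda(u)+\Lambda(v)\ge\Lambda(sx)\ge s^2\Lambda(x)-O(1)\ge(1-\rho^2)\,\omega-O(1).$$
Since $1-\rho^2>1-\rho$, this implies (19). ∎

## References

[1] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, pp. 1681–1721, 1974.

[2] E. Sula and M. Gastpar, "The Gaussian lossy Gray-Wyner network," in *Proc. CISS*, 2020, arXiv:2002.01348.

[3] L. Yu, "Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," *IEEE Trans. Inf. Theory*, 2023, arXiv:2212.14696.

[4] L. Zhou and L. Yu, "Exact second-order asymptotics for the Gaussian Gray-Wyner problem," arXiv:2610.38306, 2026.

[5] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[6] Vu Khac Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184, 2026.

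[7] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931, 2026.

[8] H. Mahdavifar and A. Beirami, "The most informative bit and beyond: A proof of the Courtade-Kumar conjecture and multibit extensions," arXiv:2609.26444, 2026.

[9] G. Kindler, R. O'Donnell, and D. Witmer, "Remarks on the most informative function conjecture at fixed mean," arXiv:1506.03167, 2015.

[10] K. He, F. Sandomirskiy, and O. Tamuz, "Private private information," arXiv:2112.14356, 2021.

[11] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, pp. 6393–6406, 2016.

[12] T. Linder and R. Zamir, "On the asymptotic tightness of the Shannon lower bound," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, 1994.

[13] C. Nair, "An extremal inequality related to hypercontractivity of Gaussian random variables," in *Proc. Information Theory and Applications Workshop*, 2014.

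[14] C. Borell, "Geometric bounds on the Ornstein-Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, pp. 1–13, 1985.

[15] E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability," *J. Eur. Math. Soc.*, vol. 17, pp. 433–482, 2015.

[16] S. G. Bobkov, "An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space," *Ann. Probab.*, vol. 25, pp. 206–214, 1997.

[17] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *J. Multivariate Anal.*, vol. 10, pp. 467–498, 1980.

[18] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, pp. 130–132, 1953.

[19] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.
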